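# Approximate Exchange Algorithms for Latent Markov Random Fields Without Uniform Ergodicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The exchange algorithm requires exact draws from a Markov random field, and in practice these are replaced by $M$ steps of an inner Markov chain. Everitt (2012) justified this when the exact algorithm is uniformly ergodic and the inner chain converges uniformly in the parameter. Both conditions fail for a social network model with a Gaussian prior. This paper removes both.

For Gaussian random walk proposals and priors with tails $\exp(-\lambda|\theta|^\beta)$, $\beta>1$, the approximate algorithm is geometrically ergodic whatever the inner sampler, and its bias is bounded by a weighted posterior average of the inner error. For $\beta\ge2$ this extends to exchange marginal particle MCMC with any number of particles. For an inner Gibbs sampler we find the rate of the bias. Under a non-degeneracy condition it is $\exp\{-(\lambda+o(1))(\log M/\Gamma)^\beta\}$ from the worst initial value, where $\Gamma$ is an energy barrier of the field. At $\beta=1$ there may be no invariant distribution for any $M$.

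A second argument dispenses with geometric ergodicity. On bounded parameter spaces it gives a bound that is uniform in the step size and allows unbounded likelihood estimates.

## 1 INTRODUCTION

### 1.1 Motivation

This paper concerns the error made when the exchange algorithm (Murray et al., 2006) is run without an exact sampler. For most Markov random fields (MRFs) it can only be run in this way (Liang, 2010; Caimo and Friel, 2011; Haran et al., 2026).

Theorem 2 of Everitt (2012) makes four assumptions:

- the exact kernel is uniformly ergodic, with constants $C_K$ and $\rho_K$;
- the inner chain converges at a geometric rate $\rho_L$, uniformly in the parameter;
- the proposal density is bounded;
- the approximate kernel has an invariant distribution.

It concludes that, for large $M$, the approximate chain converges at a rate close to $\rho_K$ and has bias of order $C_K\rho_L^M/(1-\rho_K)$. That paper notes that these assumptions are restrictive, and leaves their weakening to future work. We take up this problem for the models and exchange algorithms considered there.

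### 1.2 Models

Let the hidden field have density $f_\theta(x)=\exp\{\theta\cdot S(x)\}/Z(\theta)$ on $\mathcal X$, with $\theta\in\Theta\subset\mathbb R^d$ and $S$ bounded. Ising models and exponential random graph models (ERGMs) have this form. Write $B$ for the diameter of the range of $S$. Since $\nabla_\theta\log f_\theta(x)=S(x)-\mathbb E_\theta S$, the function $\theta\mapsto\log f_\theta(x)$ is $B$-Lipschitz.

The data $y$ have density $g(y|x,\theta)$, and components of $\theta$ that enter only $g$ are given a zero statistic. With prior $p$, the posterior is proportional to $p(\theta)\phi(\theta)/Z(\theta)$, where
$$\phi(\theta)=\int e^{\theta\cdot S(x)}g(y|x,\theta)\,dx .$$
If the field is observed directly then $\phi(\theta)=e^{\theta\cdot S(y)}$.

### 1.3 Inference

#### 1.3.1 Exact and Approximate Kernels

Let $\widehat\phi(\theta,\omega)\ge0$, with $\omega\sim\psi_\theta$ on a space $\Omega$, be an unbiased estimate of $\phi(\theta)$. In exchange marginal particle MCMC (EMPMCMC; Everitt, 2012, building on Andrieu et al., 2010), $\omega$ holds the particles and ancestors of a sequential Monte Carlo (SMC) sampler. In the ordinary exchange algorithm $\Omega$ is a single point. For $z=(\theta,\omega)$ put
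$$H(z)=-\log\{p(\theta)\widehat\phi(\theta,\omega)/Z(\theta)\},\qquad \pi(dz)\propto e^{-H(z)}\psi_\theta(d\omega)\,d\theta .$$
The $\theta$-marginal of $\pi$ is the posterior.

The proposal $Q(z,dz')$ sets $\theta'=\theta+\xi$, where $\xi$ has a symmetric density $q$, and draws $\omega'\sim\psi_{\theta'}$. Throughout,
$$\Delta=H(z')-H(z),\qquad b=B|\xi|,$$
with $\Delta=\infty$ if $\theta'\notin\Theta$. The exact kernel $K$ draws $u\sim f_{\theta'}$ and accepts with probability
$$\alpha(z,z',u)=1\wedge e^{-\Delta}f_\theta(u)/f_{\theta'}(u),$$
in which $Z$ cancels. The move satisfies detailed balance with $\pi$, and
$$1\wedge e^{-\Delta-b}\le\alpha(z,z',u)\le1\wedge e^{-\Delta+b}.\tag{1}$$

Our upper bounds use only these two properties. They therefore also cover the extended exchange algorithm of Murray et al. (2006), which replaces $f_\theta(u)/f_{\theta'}(u)$ by a geometric mean of such ratios. In that case $\alpha(z,z',u)$ is averaged over the bridging variables.

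The approximate kernel $\widetilde K$ draws $u$ from another distribution $\widetilde f_{\theta'}$, which we call the inner sampler. Usually $\widetilde f_\theta=L_\theta^M(u_0,\cdot)$ for an MCMC kernel $L_\theta$ and a fixed $u_0$, and we then add a subscript $M$. Write $\|\mu\|=\sup_A|\mu(A)|$ and $\varepsilon(\theta)=\|\widetilde f_\theta-f_\theta\|$.

Let $\alpha(z,z')$ and $\widetilde\alpha(z,z')$ be the averages of $\alpha(z,z',u)$ under $f_{\theta'}$ and $\widetilde f_{\theta'}$. The two sides of (1) differ by a factor of at most $e^{2b}$, so
$$|\widetilde\alpha-\alpha|\le\varepsilon(\theta')(e^{2b}-1)\,\alpha,\qquad\text{and }\widetilde\alpha=\alpha\text{ when }\Delta\le-b.\tag{2}$$

Everitt's theorem also treats the single auxiliary variable method and ABC-MCMC. These keep $u$ in the state, so their approximate kernels are reversible for the exact target multiplied by $\widetilde f_\theta(u)/f_\theta(u)$, as in the pseudo-marginal argument of Andrieu and Roberts (2009). The exchange algorithm discards $u$ and has no such formula, which is why we concentrate on it.

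#### 1.3.2 Existing Theory

Alquier et al. (2016), using Mitrophanov (2005), give explicit bounds under uniform ergodicity. Geometric ergodicity of $K$ suffices given a Lyapunov condition for $\widetilde K$ (Rudolf and Schweizer, 2018), a restriction of the state space (Medina-Aguayo et al., 2020), or a small $L^2$ operator norm for $\widetilde K-K$ (Negrea and Rosenthal, 2021). Rudolf et al. (2024) survey this work. Wang (2022) proves geometric ergodicity of the exact exchange algorithm on unbounded spaces. Three difficulties remain.

1. **The inner error need not be uniformly small.** For fixed $M$ a Gibbs sampler can freeze in the wrong configuration as $|\theta|\to\infty$, so $\widetilde K$ may have no invariant distribution.
2. **The order of the bias is not known in this case.** We know of no lower bound for it.
3. **The outer chain may mix slowly.** The bounds above deteriorate as the step size shrinks. They do not apply when $\widehat\phi$ is unbounded, since $K$ is then not geometrically ergodic (Andrieu and Roberts, 2009).

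Section 2 addresses the first two difficulties and section 3 the third. Section 4 applies the results to the two examples in Everitt (2012). The theorems are stated and proved in appendices A and B.

## 2 UNBOUNDED PARAMETER SPACES

### 2.1 Stability for Every Inner Sampler

We use the following condition, which does not refer to the convergence of either chain.

**Condition (T).** The space $\Theta$ is a product of non-degenerate intervals, bounded or not. The increment $\xi$ is a centred Gaussian with non-singular covariance, and $\Omega$ is finite. For some $\lambda>0$,
$$H(\theta,\omega)=\lambda|\theta|^\beta+\ell_\omega(\theta),$$
where each $\ell_\omega$ is Lipschitz on $\Theta$. Either $\beta\ge2$, or $\beta>1$ and $\Omega$ is a single point.

In applications this is a condition on the prior, because $\log Z$ and $\log\widehat\phi(\cdot,\omega)$ are Lipschitz. Under (T), Theorem 1 shows that $\widetilde K$ is geometrically ergodic and that its invariant distribution satisfies
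$$\|\widetilde\pi-\pi\|\le C\int(1+|\theta|^\beta)\,\varepsilon(\theta)\,\pi(dz).\tag{3}$$
The constants do not depend on the inner sampler, so the result holds for every $M\ge0$.

In particular, pointwise convergence of the inner chain, at any speed, gives $\widetilde\pi_M\to\pi$. Corollary 1 adds the counterpart of Everitt's other conclusion: the rate of convergence of $\widetilde K_M$ is asymptotically no worse than that of $K$.

### 2.2 The Rate of the Bias

Let $\mathcal X=\{0,1\}^T$, and let $L_\theta$ be one sweep of the single site Gibbs sampler. A path is a sequence of configurations in which consecutive members differ at one site. For a unit vector $v$, define
$$D_v(x,x')=\min_{\text{paths from }x\text{ to }x'}\ \max_{w\text{ on the path}}v\cdot\{S(x)-S(w)\}.$$
Let $\mathcal X_v$ be the set of maximisers of $v\cdot S$. Call $v$ generic if $S$ is constant on $\mathcal X_v$, which holds outside finitely many hyperplanes. Put
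$$\Gamma(x)=\sup_{v\text{ generic}}\ \min_{x'\in\mathcal X_v}D_v(x,x'),\qquad \Gamma=\max_x\ \sup_{v\text{ generic}}\ \max_{x'\in\mathcal X_v}D_v(x,x').$$
These are versions of the critical depth in simulated annealing (Holley and Stroock, 1988).

Call the model non-degenerate if $\Gamma=\max_x\Gamma(x)$. This holds whenever $S$ is injective, as in a Boltzmann machine, and it holds for the ERGM of section 4.2. For a non-degenerate model with $\Gamma>0$, and the ordinary exchange algorithm on $\mathbb R^d$ with an isotropic proposal, Theorem 2 gives
$$\max_{u_0}\|\widetilde\pi_M-\pi\|=\exp\left\{-(\lambda+o(1))\left(\frac{\log M}{\Gamma}\right)^{\beta}\right\}.\tag{4}$$
The bias therefore decays faster than every power of $M$ but more slowly than every stretched exponential. The upper bound in (4) holds for every algorithm satisfying (T). A geometric rate is recovered, at mean cost $O(M)$, by letting the number of sweeps grow with $|\theta|$.

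### 2.3 Heavier Tails

Approximation is known to destroy recurrence in other settings (Roberts et al., 1998; Medina-Aguayo et al., 2016). Theorem 3 gives two exchange algorithms in which $K$ is geometrically ergodic but $\widetilde K_M$ has no invariant distribution for any $M$.

The first satisfies (T) except that $\beta=1$, so the threshold $\beta>1$ is sharp. The second has a bounded proposal density and $\sup_\theta\varepsilon_M(\theta)\le2^{-M}$. Thus geometric ergodicity of $K$, together with Everitt's hypotheses on the proposal and the inner chain, does not ensure stability. Some structural condition such as (T) is needed.

## 3 SLOWLY MIXING OUTER CHAINS

### 3.1 Perturbation Without a Spectral Gap

Theorem 4 applies to a general reversible kernel. It replaces geometric ergodicity by an $L^1$ Poincaré inequality, and asks that the error in the transitions be small relative to the Dirichlet form. It then constructs an invariant distribution for $\widetilde K$ and bounds its bias. The method is the one used for form-bounded perturbations of elliptic operators.

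When there is a spectral gap, the bound involves the square root of the relaxation time. That scaling is not new. It appears in the relative entropy bounds of Birrell and Rey-Bellet (2020), and for Gibbs samplers in Lin et al. (2026). What matters here is that neither a gap nor the existence of $\widetilde\pi$ is assumed.

### 3.2 Application to MRFs

Let $\Theta$ be bounded and convex, and let $\widehat\phi/\phi$ have bounded variance. Theorem 5 shows that
$$\|\widetilde\pi-\pi\|\le C\,\pi(\varepsilon^2)^{1/2}\qquad\text{whenever }\sup_\theta\varepsilon(\theta)\le1/C.\tag{5}$$
A single constant $C$ serves for all radially non-increasing proposal densities and all estimators with a given variance bound. The factor $C_K/(1-\rho_K)$ in Everitt's bound, which is unbounded or infinite over this class, can therefore be deleted. Second moment conditions play a similar role for asymptotic variances in Deligiannidis and Lee (2018).

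## 4 APPLICATIONS

In both examples $\mathcal X$ is finite, so the particles and ancestors of an SMC sampler take finitely many values. With tempering or hot coupling, $\widehat\phi(\cdot,\omega)$ is built by sums and products from finitely many positive functions with Lipschitz logarithms. Its logarithm is therefore Lipschitz.

### 4.1 Ising Model

The noisy Ising model of Everitt (2012) has a uniform prior on $[0,3]^2$. Condition (T) holds, so $\widetilde\pi_M$ exists for every $M$. For a fixed sequence of SMC targets, $\widehat\phi$ is at most the product of the largest incremental weights, whatever the number of particles.

Theorem 5 and inequality (7) below then give $\|\widetilde\pi_M-\pi\|\le Ce^{-cM}$. Neither $C$ nor $c$ depends on the scale of the proposal or on the number of particles.

### 4.2 Social Network Data

The Florentine model is an ERGM on 16 nodes, where $S_1$ counts edges and $S_2$ counts 2-stars. The prior is $\mathcal N(0,30I_2)$, and the latent version has a further parameter with a uniform prior on $[0,100]$. Both versions satisfy (T) with $\beta=2$ and $\lambda=1/60$, since $\theta_y^2$ is Lipschitz on $[0,100]$. Theorem 1 and the upper bound in (4) therefore apply to EMPMCMC with any number of particles. We now check that the directly observed model is non-degenerate.

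First take generic $v\to(-14,1)/\sqrt{197}$, from the side on which the complete graph is the maximiser. A path from the empty graph to the complete graph passes through a graph with 60 edges. De Caen (1998) shows that the degrees of a graph with $N$ nodes and $e$ edges satisfy
$$\sum_i d_i^2\le e\{2e/(N-1)+N-2\}.$$
Such a graph therefore has $S_2\le600$, and $\Gamma(\text{empty})\ge240/\sqrt{197}>17$.

It remains to show that generic directions with several maximisers contribute at most 7 to $\Gamma$. If $v_2\ge0$, convexity in the degrees makes the maximiser unique. If $v_2<0$, then
$$v\cdot S=\text{const}-\tfrac12|v_2|\sum_i(d_i-m)^2$$
for some real $m$. Several maximisers then occur only if $1/2<m<29/2$, and they are the $k$-regular graphs, where $k$ is the integer nearest to $m$.

From any graph, ascend to a local maximum. There $d_i+d_j\le2m+1$ for edges and $d_i+d_j\ge2m-1$ for non-edges, so the graph is neither empty nor complete. If $d_i>d_j$, some third node is adjacent to $i$ and not to $j$, whence $d_i-d_j\le2$. It follows that $|d_i-m|\le5/2$ for all $i$.

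Now fix any $k$-regular graph. At each node, pair edges to be removed with edges to be added, as far as possible. This splits the symmetric difference into alternating trails, which we switch one at a time. A completed trail only moves degrees towards $k$. A partly switched trail changes the degrees by at most 2 in total, which increases $\sum_i(d_i-m)^2$ by at most 14. Hence $D_v\le7$.

So (4) holds, and from the worst initial value the bias is
$$\exp\{-(1+o(1))(\log M)^2/(60\Gamma^2)\},\qquad\Gamma>17.$$
The lower bound, with 17 in place of $\Gamma$, also holds from any initial graph whose degrees are at most 6. In the direction used above, the first sweep empties such a graph with probability tending to one, after which the proof of Theorem 2(c) is unchanged.

## 5 DISCUSSION

For the models considered here, the approximate exchange algorithm needs neither uniform ergodicity of the outer chain nor uniform convergence of the inner one. A Gaussian prior guarantees an invariant distribution for every run length, whereas an exponential prior does not. With a Gaussian prior, the asymptotic bias is set by the prior mass of the region in which the Gibbs sampler cannot cross its barriers.

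The results have limitations. The constants depend on the model and can be very large, so the bounds describe orders of magnitude in $M$ and do not prescribe a run length. The lower bound is proved only for the ordinary exchange algorithm. Finally, Everitt's theorem allows arbitrary models and proposals once uniform ergodicity is granted, and our hypotheses do not include every such case.

## Appendix A: Stability and Bias on Unbounded Parameter Spaces

In this appendix $C$ and $c$ are positive constants that may change from line to line and never depend on the inner sampler. We write $\mathbb E_z$ and $\mathbb P_z$ for expectation and probability over the proposal from $z$.

We use Harris' theorem in the form given by Hairer and Mattingly (2011). Suppose that $V\ge1$ and $PV\le\gamma V+\kappa$ with $\gamma<1$. Suppose also that $P(z,\cdot)\ge c\nu(\cdot)$ on $\{V\le R\}$, for a probability $\nu$ and some $R>2\kappa/(1-\gamma)$. Then $P$ has a unique invariant distribution $\mu$, with $\mu(V)\le\kappa/(1-\gamma)$, and $\|P^n(z,\cdot)-\mu\|\le CV(z)\rho^n$. Here $C$ and $\rho<1$ depend only on $\gamma,\kappa,c,R$.

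The drift function below, and the idea of Step 1, come from the analysis of random walk Metropolis by Roberts and Tweedie (1996) and Jarner and Hansen (2000).

**Theorem 1.** *Suppose (T) holds and let $V=\exp\{(H-\inf H)/2\}$. There exist $C<\infty$ and $\rho<1$ with the following property. For every inner sampler, $\widetilde K$ has a unique invariant distribution $\widetilde\pi$, with $\widetilde\pi(V)\le C$, and for all $z$ and $n$,*
$$\|\widetilde K^n(z,\cdot)-\widetilde\pi\|\le CV(z)\rho^n,\qquad\|\widetilde\pi-\pi\|\le C\int(1+|\theta|^\beta)\varepsilon(\theta)\,\pi(dz).$$

*Proof.* We first show that, far from the origin, a proposal changes $H$ by so much that $u$ rarely affects the decision. This gives a drift condition common to all inner samplers, from which we derive the bias. Extend each $\ell_\omega$ to a $\Lambda$-Lipschitz function on $\mathbb R^d$, and write $v=\theta/|\theta|$. Steps 1 and 2 are not needed if $\Theta$ is bounded.

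*Step 1: $\mathbb E_ze^{-|\Delta|}\to0$ as $|\theta|\to\infty$.* On the ball $|\xi|\le|\theta|/2$, the derivative of $\xi\mapsto\lambda|\theta+\xi|^\beta$ in direction $v$ is
$$\lambda\beta|\theta+\xi|^{\beta-2}(|\theta|+v\cdot\xi)\ge c|\theta|^{\beta-1},$$
which eventually exceeds $2\Lambda$.

Fix $t>0$ and $\omega'$. Within the ball, each line parallel to $v$ meets the set $\{\xi:|H(\theta+\xi,\omega')-H(z)|\le t\}$ in length at most $Ct|\theta|^{1-\beta}$. The conditional density of $v\cdot\xi$, given the orthogonal component of $\xi$, is bounded uniformly in $v$. Summing over the finite set $\Omega$,
$$\mathbb P_z(|\Delta|\le t)\le Ct|\theta|^{1-\beta}+\mathbb P(|\xi|>|\theta|/2)\to0 .$$

*Step 2: for large $|\theta|$ there is an event of probability at least $c_0>0$ on which $|\xi|\le C$ and $\Delta\le-|\theta|^{\beta-1}$.* Let $\delta\in(0,1]$ be less than half the length of each interval, and fix $R$ with $\lambda\beta(R/\sqrt d-\sqrt d)>2\Lambda+1$. Choose $i$ with $|\theta_i|\ge|\theta|/\sqrt d$.

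Require $-\mathrm{sign}(\theta_i)\xi_i\in[R,R+1]$. For $j\ne i$ require $\xi_j\in[0,\delta]$ or $\xi_j\in[-\delta,0]$, choosing a side on which $\theta_j+\xi_j$ stays in its interval. The probability of this event is bounded below. On it, for large $|\theta|$, we have $\theta'\in\Theta$ and $v\cdot\xi\le-R/\sqrt d+\sqrt d$, and
$$\lambda|\theta'|^\beta-\lambda|\theta|^\beta=\lambda\beta|\theta|^{\beta-1}\{v\cdot\xi+o(1)\}.$$
The difference $\ell_{\omega'}(\theta')-\ell_\omega(\theta)$ is at most $2\Lambda|\theta|+C$ in general, and at most $C$ when $\Omega$ is a point. In both cases of (T) it is at most $(2\Lambda+o(1))|\theta|^{\beta-1}$. The claim follows from the choice of $R$.

*Step 3: drift and minorisation.* We have
$$\widetilde KV(z)/V(z)-1=\mathbb E_z[\widetilde\alpha\,(e^{\Delta/2}-1)],$$
where the integrand is zero if $\theta'\notin\Theta$. By (1), the contribution from $\{\Delta>0\}$ is at most
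$$\mathbb E_ze^{b-|\Delta|/2}\le(\mathbb Ee^{2b})^{1/2}(\mathbb E_ze^{-|\Delta|})^{1/2}.$$
This is bounded, and it tends to zero by Step 1. On $\{\Delta\le0\}$ the integrand is non-positive. By (1) it tends uniformly to $-1$ on the event of Step 2. Since $V$ is bounded on bounded sets,
$$\widetilde KV\le(1-c_0/2)V+C .$$

Fix a ball $U\subset\Theta$. On any sublevel set of $V$, $\theta$ is bounded, so (1) gives $\widetilde K(z,dz')\ge c\,1_U(\theta')\psi_{\theta'}(d\omega')d\theta'$ there. None of these constants involves the inner sampler. Harris' theorem now gives every claim except the last.

*Step 4: the bias.* Let $W(\theta)=1+|\theta|^\beta$. Then
$$\sum_{n\ge0}\|\widetilde K^n(z,\cdot)-\widetilde\pi\|\le\sum_{n\ge0}\{1\wedge CV(z)\rho^n\}\le C\{1+\log V(z)\}\le CW(\theta).$$
The measure $\mu=\pi\widetilde K-\pi=\pi(\widetilde K-K)$ has total mass zero, and $\widetilde\pi-\pi=\sum_{n\ge0}\mu\widetilde K^n$. Hence $\|\widetilde\pi-\pi\|\le C|\mu|(W)$.

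Using (2) and $W(\theta)\le CW(\xi)W(\theta')$,
$$\begin{aligned}|\mu|(W)&\le\iint\pi(dz)Q(z,dz')\,|\widetilde\alpha-\alpha|\,\{W(\theta)+W(\theta')\}\\&\le C\iint\pi(dz)Q(z,dz')\alpha(z,z')\,e^{2b}W(\xi)\,\varepsilon(\theta')W(\theta').\end{aligned}$$
By detailed balance we may replace $\varepsilon(\theta')W(\theta')$ by $\varepsilon(\theta)W(\theta)$. Since $\alpha\le1$ and $\mathbb E[e^{2b}W(\xi)]<\infty$, the result follows. ∎

**Theorem 2.** *Suppose (T) holds, $\mathcal X=\{0,1\}^T$, and the inner sampler is $M$ Gibbs sweeps from $u_0$.*

*(a) If $\Gamma>0$, then*
$$\limsup_{M\to\infty}\frac{\log\|\widetilde\pi_M-\pi\|}{(\log M)^\beta}\le-\frac{\lambda}{\Gamma^\beta}.$$

*(b) If instead $\lceil Me^{\Gamma|\theta'|}\rceil$ sweeps are used at $\theta'$, with $M\ge1$, the bias is at most $Ce^{-cM}$. The stationary mean number of sweeps per iteration is at most $CM$.*

*(c) Consider the ordinary exchange algorithm without bridging, with $\Theta=\mathbb R^d$ and $\xi\sim\mathcal N(0,s^2I)$. If $\Gamma(u_0)>0$, then*
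$$\liminf_{M\to\infty}\frac{\log\|\widetilde\pi_M-\pi\|}{(\log M)^\beta}\ge-\frac{\lambda}{\Gamma(u_0)^\beta}.$$

*Proof.* We begin by bounding $\varepsilon_M$, using the path argument of Holley and Stroock (1988). Let $v=\theta/|\theta|$ be generic, fix $x^*\in\mathcal X_v$, and work in $L^2(f_\theta)$. The update of site $i$ is an orthogonal projection $P_i$, and
$$\sum_i\|F-P_iF\|_2^2=\sum_{\{w,w'\}}\frac{f_\theta(w)f_\theta(w')}{f_\theta(w)+f_\theta(w')}\{F(w)-F(w')\}^2,$$
where the sum is over pairs differing at one site.

Each $x$ is joined to $x^*$ by a self-avoiding path on which $f_\theta\ge e^{-\Gamma|\theta|}f_\theta(x)$. Applying the Cauchy–Schwarz inequality along these paths,
$$\mathrm{Var}(F)\le\sum_xf_\theta(x)\{F(x)-F(x^*)\}^2\le2\cdot4^Te^{\Gamma|\theta|}\sum_i\|F-P_iF\|_2^2.\tag{6}$$

Number the sites so that $L_\theta F=F_T$, where $F_0=F$ and $F_i=P_iF_{i-1}$. Since $F_i$ lies in the range of $P_i$,
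$$\|F-P_iF\|_2^2\le\|F-F_i\|_2^2\le T\sum_j\|F_{j-1}-F_j\|_2^2=T\{\|F\|_2^2-\|L_\theta F\|_2^2\}.$$
With (6), this shows that $L_\theta$ has norm at most $\exp(-ce^{-\Gamma|\theta|})$ on centred functions. Also $|F(u_0)|\le f_\theta(u_0)^{-1/2}\|F\|_2$ and $f_\theta(u_0)\ge2^{-T}e^{-B|\theta|}$. Therefore
$$\varepsilon_M(\theta)\le Ce^{B|\theta|}\exp(-cMe^{-\Gamma|\theta|}).\tag{7}$$
By continuity, (7) holds for all $\theta$. By (T), the posterior density on $\Theta$ is $\exp\{-\lambda|\theta|^\beta+O(1+|\theta|)\}$.

(a) Fix $\delta\in(0,1)$ and split the integral in (3) at $r=(1-\delta)\log M/\Gamma$. By (7), the region $|\theta|\le r$ contributes at most $CM^{B/\Gamma}\exp(-cM^\delta)$. The rest contributes at most $\exp\{-(\lambda+o(1))r^\beta\}$. Let $M\to\infty$ and then $\delta\to0$.

(b) Inequality (7) now gives $\varepsilon(\theta)\le Ce^{B|\theta|}e^{-cM}$, and (3) applies. The mean number of sweeps is at most $1+M\,\widetilde\pi(e^{\Gamma|\theta|})\,\mathbb Ee^{\Gamma|\xi|}$, and $e^{\Gamma|\theta|}\le CV$.

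(c) Fix $\delta>0$ and a generic $v$ for which $D=\min_{x'\in\mathcal X_v}D_v(u_0,x')$ is positive. Let $S^*$ be the value of $S$ on $\mathcal X_v$. Put $r=(1+\delta)\log M/D$, and let $U_M$ be the unit ball centred at $rv$. We show that the inner chain is trapped on $U_M$, and that this produces a net flow of probability into $U_M$.

Every path from $u_0$ to $\mathcal X_v$ meets the set $\{w:v\cdot(S(u_0)-S(w))\ge D\}$. Each update preserves $f_\theta$, so after any number of updates the law of the inner chain is at most $f_\theta(\cdot)/f_\theta(u_0)$. A union bound over the $TM$ updates gives, for $\theta\in U_M$,
$$\widetilde f_\theta(\mathcal X_v)\le TM\,2^Te^{B-rD}\le CM^{-\delta}.\tag{8}$$

Subtracting the flow out of $\theta$ from the flow into $\theta$,
$$\frac{d(\pi\widetilde K_M-\pi)}{d\pi}(\theta)=\mathbb E\Big[\sum_u\widetilde f_\theta(u)\min\Big\{e^{-\Delta},\frac{f_{\theta+\xi}(u)}{f_\theta(u)}\Big\}-\widetilde\alpha(\theta,\theta+\xi)\Big].\tag{9}$$
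Fix $\xi$, and let $M\to\infty$ along any sequence $\theta\in U_M$. Then $\Delta\to-\infty$ if $v\cdot\xi<0$, and $\Delta\to\infty$ if $v\cdot\xi>0$. Since $f_\theta$ concentrates on $\mathcal X_v$, we also have $f_{\theta+\xi}(u)/f_\theta(u)\to e^{\xi\cdot(S(u)-S^*)}$, and this ratio is at most $e^b$.

By (1) and dominated convergence, (9) equals $\sum_u\widetilde f_\theta(u)k(u)+o(1)$ uniformly on $U_M$, where
$$k(u)=\mathbb E\big[1_{\{v\cdot\xi<0\}}\{e^{\xi\cdot(S(u)-S^*)}-1\}\big]\ge\frac{s}{\sqrt{2\pi}}\,v\cdot\{S^*-S(u)\}.$$
The inequality uses $e^t-1\ge t$ and the isotropy of $\xi$. Thus $k=0$ on $\mathcal X_v$ and $k\ge c$ elsewhere.

By (8), the density (9) is bounded below by a positive constant on $U_M$ for large $M$. Since $\widetilde\pi_M$ is invariant,
$$2\|\widetilde\pi_M-\pi\|\ge\|\pi\widetilde K_M-\pi\|\ge c\,\pi(U_M)=\exp\{-(\lambda+o(1))r^\beta\}.$$
Letting $\delta\to0$ and taking the supremum over $v$ completes the proof. ∎

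**Theorem 3.** *In each of the following ordinary exchange algorithms on $\Theta=[0,\infty)$, with the field observed directly, $K$ is geometrically ergodic and $\widetilde K_M$ has no invariant probability distribution for any $M$.*

*(a) $\mathcal X=\{0,1\}^2$, with $S(01)=S(10)=0$, $S(00)=1$ and $S(11)=3$. The data are $y=11$, the prior is $e^{-\theta}$, the increment is Gaussian, and the inner chain is the Gibbs sampler started at $00$.*

*(b) $\mathcal X=\{0,1\}$, with $S(u)=u$. The data are $y=1$, the prior is proportional to $e^{-\theta/2}$, and $q(\xi)=\frac14(1+|\xi|)^{-3/2}$. The inner chain is $L_\theta(u,\cdot)=\frac12\delta_u+\frac12f_\theta$, started at $0$.*

*Proof.* For $\kappa\neq0$, pairing $\xi$ with $-\xi$ gives
$$\int q(\xi)(1\wedge e^{\kappa\xi})(e^{-\kappa\xi/2}-1)\,d\xi=-\int_0^\infty q(t)(1-e^{-|\kappa|t/2})^2dt<0.\tag{10}$$
In both examples bounded intervals satisfy a minorisation condition, as in Step 3 above.

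(a) The acceptance probability is $1\wedge e^{\xi(2-S(u))}$. As $\theta\to\infty$, $f_\theta(11)\to1$. By dominated convergence and (10) with $\kappa=-1$, the function $V=e^{\theta/2}$ satisfies $\lim_{\theta\to\infty}KV/V<1$. The ratio $KV/V$ is bounded, so $K$ is geometrically ergodic.

For fixed $M$, however, $\widetilde f_\theta(00)\to1$. By (10) with $\kappa=1$, the function $e^{-\theta/2}$ is superharmonic for $\widetilde K_M$ outside some interval $[0,\theta_0]$ with $\theta_0>0$. From $\theta>\theta_0$, the probability of ever reaching this interval is therefore at most $e^{-(\theta-\theta_0)/2}<1$. So from every point of the interval the chain has positive probability of never returning. An invariant distribution would give the interval positive mass, contradicting the Poincaré recurrence theorem.

(b) The acceptance probability is $1\wedge e^{\xi(1/2-u)}$, and $f_\theta(0)\le e^{-\theta}$. Hence $\alpha(\theta,\theta+\xi)\le2e^{-\xi/2}$ for $\xi>0$. Dominated convergence and (10) with $\kappa=-1/2$ show that $e^{\theta/4}$ is a geometric drift function for $K$.

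The kernel $\widetilde K_M$ accepts every upward proposal with probability at least $2^{-M}$, and $\mathbb P(\xi>t)=\frac12(1+t)^{-1/2}$. If $\widetilde\pi$ were invariant, balancing the flow across a level $t>0$ would give
$$2^{-M}\widetilde\pi([0,t])(1+t)^{-1/2}\le\int_{(t,\infty)}(\theta-t)^{-1/2}\,\widetilde\pi(d\theta).$$
Multiply by $t^{-1/2}$ and integrate over $t>0$. The left side diverges. The right side is finite, because $\int_0^\theta\{t(\theta-t)\}^{-1/2}dt$ is a finite constant independent of $\theta$. ∎

## Appendix B: Approximation Without Geometric Ergodicity

For the first theorem, let $K$ and $\widetilde K$ be kernels on an arbitrary space, of the form
$$K(z,dz')=J(z,dz')+\{1-J1(z)\}\delta_z(dz'),$$
and likewise with $\widetilde J$. Here $J$ and $\widetilde J$ are sub-probability kernels, $\pi(dz)J(z,dz')$ is symmetric, and $\widetilde J(z,dz')=r(z,z')J(z,dz')$. Define
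$$\eta(z)^2=\int(r-1)^2J(z,dz'),$$
$$\mathcal E(F,G)=\tfrac12\iint\{F(z')-F(z)\}\{G(z')-G(z)\}\,\pi(dz)J(z,dz').$$
Write $\mathcal E(F)=\mathcal E(F,F)$, and $\|\cdot\|_p$ for the $L^p(\pi)$ norm. For the exchange algorithms, $J=Q\alpha$ and $r=\widetilde\alpha/\alpha$.

**Theorem 4.** *Suppose that $\|\eta\|_2<\infty$, and that for some $\tau<\infty$ and $a\in[0,1)$ every bounded $F$ satisfies*
$$\|F-\pi F\|_1^2\le\tau\,\mathcal E(F),\qquad2\|\eta\,(F-\pi F)\|_2^2\le a^2\mathcal E(F).\tag{11}$$
*Then $\widetilde K$ has an invariant probability distribution $\widetilde\pi=h\pi$, with*
$$\mathcal E(h)^{1/2}\le\frac{\sqrt2\,\|\eta\|_2}{1-a},\qquad\|\widetilde\pi-\pi\|\le\sqrt{\frac\tau2}\,\frac{\|\eta\|_2}{1-a}.$$

*Proof.* We solve the stationarity equation in the space of functions of finite energy, and then show that the solution is non-negative.

Let $\mathcal H=\{F\in L^1(\pi):\pi F=0,\ \mathcal E(F)<\infty\}$. For $F\in\mathcal H$, let $F_n$ be $F$ truncated at $\pm n$. Dominated convergence gives $F_n\to F$ in $L^1$ and $\mathcal E(F-F_n)\to0$. So bounded functions are dense in $\mathcal H$, and (11) extends to $\mathcal H$ by Fatou's lemma.

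An $\mathcal E$-Cauchy sequence converges in $L^1$ by (11). It converges in energy to the same limit, by Fatou's lemma along an almost everywhere convergent subsequence. Thus $(\mathcal H,\mathcal E)$ is a Hilbert space.

Let $AF(z)=\int(r-1)\{F(z')-F(z)\}J(z,dz')$, which equals $(\widetilde K-K)F(z)$ for bounded $F$. Two applications of the Cauchy–Schwarz inequality give
$$|\pi(G\,AF)|\le\|\eta G\|_2\{2\mathcal E(F)\}^{1/2}.\tag{12}$$
By (11) and (12), the form $\mathcal B(G,F)=\mathcal E(G,F)-\pi(G\,AF)$ is bounded on $\mathcal H$, and $\mathcal B(G,G)\ge(1-a)\mathcal E(G)$. The functional $F\mapsto\pi(AF)$ has norm at most $\sqrt2\|\eta\|_2$. The Lax–Milgram theorem therefore gives $G\in\mathcal H$ such that
$$\mathcal B(G,F)=\pi(AF)\ \text{ for all }F\in\mathcal H,\qquad\mathcal E(G)^{1/2}\le\frac{\sqrt2\|\eta\|_2}{1-a}.$$

Put $h=1+G$. For bounded $F$, symmetry gives $\mathcal E(h,F)=\pi\{h(I-K)F\}$. Hence $\pi\{h(I-\widetilde K)F\}=0$, and $\mu=h\pi$ is an invariant signed measure of total mass one.

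Now $|\mu|=|\mu\widetilde K|\le|\mu|\widetilde K$, and the two sides have the same mass. So $|\mu|$ is also invariant. The function $G_0=|h|-\pi(|h|)h$ belongs to $\mathcal H$ and satisfies $\mathcal B(G_0,F)=0$ for bounded $F$. By density this holds for $F=G_0$, so $G_0=0$ and $h\ge0$.

Finally, $\|\widetilde\pi-\pi\|=\frac12\|G\|_1$, and (11) gives the stated bound. ∎

**Corollary 1.** *Suppose (T) holds and $\varepsilon_M(\theta)\to0$ for almost every $\theta$. Let $\rho_K$ be the norm of $K$ on the centred functions of $L^2(\pi)$. Then $\rho_K<1$, and $d\widetilde\pi_M/d\pi\to1$ in $L^2(\pi)$. For each $\epsilon>0$, all large $M$, and every initial distribution $\nu$ with a density in $L^2(\pi)$,*
$$\|\nu\widetilde K_M^n-\widetilde\pi_M\|\le(1+\|d\nu/d\pi\|_2)(\rho_K+\epsilon)^n .$$

*Proof.* Theorem 1 applies to $K$ itself, and a reversible geometrically ergodic kernel has $\rho_K<1$ (Roberts and Rosenthal, 1997).

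By (1), $\alpha\,1_{\{\Delta>-b\}}\le e^{b-|\Delta|}$. So (2) gives
$$\eta_M(z)^2\le\mathbb E_z[\varepsilon_M(\theta')^2e^{5b-|\Delta|}].$$
By Step 1 of Theorem 1 and the Cauchy–Schwarz inequality, this tends to zero as $|\theta|\to\infty$, uniformly in $M$. By dominated convergence in $\theta'$, it tends to zero as $M\to\infty$, uniformly for bounded $\theta$. Hence $\bar\eta_M=\sup_z\eta_M(z)\to0$.

Since $\mathrm{Var}_\pi(F)\le\mathcal E(F)/(1-\rho_K)$, condition (11) holds with $a=\bar\eta_M\{2/(1-\rho_K)\}^{1/2}$. Theorem 4, with the uniqueness in Theorem 1, gives $\|h_M-1\|_2\to0$.

Also $\|AF\|_2^2\le2\bar\eta_M^2\mathcal E(F)\le4\bar\eta_M^2\mathrm{Var}_\pi(F)$. So $\widetilde K_M$ multiplies standard deviations under $\pi$ by at most $\rho_K+2\bar\eta_M$. The last claim follows on applying the Cauchy–Schwarz inequality to $\pi\{(d\nu/d\pi-h_M)\widetilde K_M^nF\}$, with $F$ an indicator. ∎

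**Theorem 5.** *Let $\Theta$ be bounded and convex with non-empty interior, and let the posterior density lie in $[c_1,1/c_1]$ on $\Theta$. Suppose that $q(\xi)$ is a non-increasing function of $|\xi|$, and that $w=\widehat\phi(\theta,\omega)/\phi(\theta)$ has second moment at most $m$ for every $\theta$.*

*There is a constant $C$, depending only on $\Theta$, $c_1$, $B$ and $m$, with the following property. If $\bar\varepsilon=\sup_\theta\varepsilon(\theta)\le1/C$, then $\widetilde K$ has a unique invariant distribution, and $\|\widetilde\pi-\pi\|\le C\,\pi(\varepsilon^2)^{1/2}$.*

*Proof.* We verify (11), and find that the step size cancels between $\tau$ and $\eta$. Write $\lesssim$ for inequality up to a constant depending only on $\Theta,c_1,B,m$. Let $R$ be the diameter of $\Theta$, and put
$$s^2=\int_{|\xi|\le R}|\xi|^2q(\xi)\,d\xi>0.$$
States have $w>0$. By (1), $\alpha$ and $\widetilde\alpha$ are comparable to $1\wedge(w'/w)$ when $\theta'\in\Theta$. As $q$ is positive near the origin, $\widetilde K$ is irreducible, so it has at most one invariant distribution.

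Jensen's inequality under the probability $w\psi_\theta$ gives
$$\psi_\theta(1\wedge w)\ge\psi_\theta\{w/(1+w)\}\ge1/(1+m).$$
Let $\nu_\theta$ be $(1\wedge w)\psi_\theta$, normalised to a probability. Let $\nu$ be the law of $(\theta,\omega)$ with $\theta$ uniform on $\Theta$ and $\omega\sim\nu_\theta$.

*The error.* By (2), $|r-1|\lesssim\varepsilon(\theta')|\xi|$. Since $w'$ has mean one, $\int|\xi|^2J(z,dz')\lesssim s^2(1\wedge w^{-1})$. Using the symmetry of $\pi(dz)J(z,dz')$ for the second bound,
$$\eta(z)^2\pi(dz)\lesssim\bar\varepsilon^2s^2\nu(dz),\qquad\|\eta\|_2^2\lesssim s^2\pi(\varepsilon^2).\tag{13}$$

*A Poincaré inequality for $\nu$.* For bounded $F$ let
$$\varrho(\theta,\theta')^2=\iint\{F(\theta,\omega)-F(\theta',\omega')\}^2\nu_\theta(d\omega)\nu_{\theta'}(d\omega').$$
By Minkowski's inequality, $\varrho$ satisfies the triangle inequality. Since $w\wedge w'\ge(1\wedge w)(1\wedge w')$,
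$$\iint_{\Theta^2}q(\theta'-\theta)\varrho^2\lesssim\mathcal E(F),\qquad\mathrm{Var}_\nu(F)\lesssim\iint_{\Theta^2}\varrho^2 .$$

We compare the two integrals by a standard chaining argument (see, for example, Diaconis et al., 2011). For $t>0$, divide the segment from $\theta$ to $\theta'$ into $N=\lceil R/t\rceil$ equal pieces. The linear map taking $(\theta,\theta')$ to the endpoints of a given piece has Jacobian $N^{-d}$. The triangle and Cauchy–Schwarz inequalities give
$$\iint_{\Theta^2}\varrho^2\le N^{d+2}\iint_{\Theta^2}1_{\{|\theta'-\theta|\le t\}}\,\varrho^2 .$$
Also $\int_{|\xi|\le R}|\xi|^21_{\{|\xi|\le t\}}d\xi\lesssim N^{-d-2}$. The density $q$ is almost everywhere a mixture of the functions $1_{\{|\xi|\le t\}}$. Integrating over $t$, we obtain
$$s^2\,\mathrm{Var}_\nu(F)\lesssim\mathcal E(F).\tag{14}$$

*Verification of (11).* We have $d\pi/d\nu\lesssim1\vee w$. Since $(1\vee w)^2(1\wedge w)\le w+w^2$, it follows that $\nu\{(d\pi/d\nu)^2\}\lesssim1$. Hence $\|F-\nu F\|_1^2\lesssim\mathrm{Var}_\nu(F)$, and the same bound holds for $|\pi F-\nu F|^2$. With (13) and (14),
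$$\|F-\pi F\|_1^2\lesssim s^{-2}\mathcal E(F),$$
$$\|\eta(F-\pi F)\|_2^2\lesssim\bar\varepsilon^2s^2\,\nu\{(F-\pi F)^2\}\lesssim\bar\varepsilon^2\mathcal E(F).$$
Thus (11) holds with $\tau\lesssim s^{-2}$, and with $a\le1/2$ once $\bar\varepsilon\le1/C$. Theorem 4 and (13) give
$$\|\widetilde\pi-\pi\|\lesssim s^{-1}\cdot s\,\pi(\varepsilon^2)^{1/2},$$
as required. ∎
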